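# Nearly first-order convergence of clipped scenario trees for mixed-integer two-stage and multistage stochastic programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stochastic programs driven by $d$ scalar random variables, with any number of stages. The data are assumed to be definable in an o-minimal structure, recourse is relatively complete, and the costs grow moderately. This includes mixed-integer linear models with finitely many integer values and normal inputs. For every $\delta>0$ we construct deterministic scenario trees, independent of the model, whose optimal values converge at the rate $O(n^{-1+\delta})$ in the number $n$ of scenarios. Expectations on the trees are replaced by a monotone piecewise linear operation, so mixed-integer linear models remain mixed-integer linear. The exponent $1$ cannot be improved with model-independent scenarios. For $d\ge2$, ordinary probability weights cannot approach it on this class. The constants depend on the model, on $d$ and on $\delta$.

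## Introduction

- Mixed-integer recourse produces integrands with jumps and kinks at unknown locations. For randomized Quasi-Monte Carlo (RQMC) methods and polyhedral jumps, He-Wang 15 obtained an exponent that tends to $\frac12$ as the number of variables involved grows. Preintegration (Griewank-Kuo-Leövey-Sloan 18) uses structural information about the jump.

- Leövey-Römisch 18, 21 studied two-stage models by means of the ANOVA decomposition. Under a geometric condition and for low effective dimension, their error bound consists of a term $C(\delta)n^{-1+\delta}$ and a remainder that does not decrease with $n$. This leaves open whether some model-independent scenario method really converges at nearly first order.

- For multistage models the general bounds deteriorate with the horizon. Conditional sampling uses of order $\varepsilon^{-2}$ branches per random stage (Shapiro 06), and trees of order $\varepsilon^{-d}$ leaves give accuracy $\varepsilon$ in the nested distance (Pflug-Pichler 26). Multilevel Monte Carlo reaches about $n^{-1/2}$ for nested conditional expectations under regularity conditions (Syed-Wang 23, Şen-Hu-Kuhn 26).

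- We prove the deterministic rate $O(n^{-1+\delta})$ for optimal values, **for every fixed dimension and every fixed number of stages** (Theorem 8). The assumptions are definability, relatively complete recourse and moderate growth. Neither a geometric condition nor low effective dimension is required, and the discontinuities may be curved and move with the decisions. With probability weights, no choice of scenarios does better on this class than $n^{-1/2-1/(2d)}$ for two stages, or $n^{-1/d}$ for $d$ random stages (Proposition 9).

- The starting point is that a deterministic equivalent needs only a *monotone* quadrature rule, not a linear one. We use sparse grid nodes (Smolyak 63; see Chen-Mehrotra-Papp 15 for stochastic programs) and clip the corrections between levels. Comparing levels against a threshold is an idea from adaptive estimation (Lepskii 90, Donoho-Johnstone 94). Medians of independent QMC rules are a different nonlinear device (Goda-L'Ecuyer 22).

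- The analysis rests on Theorem 6: a class of almost definable functions is closed under both integration and minimization. Its proof uses the reparametrization idea of Yomdin 87 and Gromov 87 (see also Pila-Wilkie 06, Binyamini-Novikov 19). Related results concern integrals of subanalytic functions (Cluckers-Miller 11), suprema of the resulting functions (Buggenhout-Stout-Vandebrouck 26) and approximate definability of volumes (Karpinski-Macintyre 97). We need arbitrary alternations of the two operations, with a subpolynomial bound on the complexity.

## Mixed-integer two-stage and multistage stochastic programs

Let $u_1,\dots,u_d$ be independent and uniformly distributed on $(0,1)$. Decisions $x_i\in\mathbb R^{m_i}$ alternate with observations, and

$$w_i=(x_0,u_1,x_1,\dots,u_i,x_i)$$

denotes the history. It is *feasible* if $x_0\in X_0$, $u_j\in(0,1)$ and $x_j\in X_j(w_{j-1},u_j)$ for $1\le j\le i$. Given a total cost $F(w_d)$, put $Q_d=F$ and

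$$\Phi_i(w,t)=\inf\{Q_i(w,t,x):x\in X_i(w,t)\},\qquad Q_{i-1}(w)=\int_0^1\Phi_i(w,t)\,dt. \tag{1}$$

The stochastic program is $\inf\{Q_0(x_0):x_0\in X_0\}$. If several random variables belong to one stage, the sets $X_i$ between them are $\{0\}$.

We fix an o-minimal expansion of the real field. Thus every definable subset of $\mathbb R$ is a finite union of points and intervals. Definability always allows real parameters. By Wilkie 99 the structure can be chosen to contain all semialgebraic sets, the exponential function and the standard normal distribution function $\phi$.

**Assumptions:**

**(A1)** The set $X_0$, the graphs of $X_1,\dots,X_d$ and the function $F$ are definable.

**(A2)** $X_0\neq\emptyset$, and $X_i(w,t)\ne\emptyset$ for all feasible $w$ and all $t\in(0,1)$.

**(A3)** For each $\gamma>0$ there is a constant $C_\gamma$ such that all feasible histories satisfy
$$|F(w_d)|\le C_\gamma\prod_{i=1}^d\min\{u_i,1-u_i\}^{-\gamma}.$$

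Let $\omega(u)$ be the infimum of these bounds over $\gamma=1,\frac12,\frac13,\dots$. Then $\omega$ has moments of all orders. We put $X_i(w,t)=\{0\}$ if $w$ is infeasible or $t\notin(0,1)$, and $F=0$ on infeasible histories. The existence of the integrals in (1) is shown in the proof of Theorem 8.

**Example** (two stages). The model of Leövey-Römisch 18 has the cost

$$F=\langle c,x\rangle+\inf\{\langle q_1(\xi),y_1\rangle+\langle q_2(\xi),y_2\rangle: W_1y_1+W_2y_2\le h(\xi)-Vx\},$$

where $y_1$ is real, $y_2$ ranges over finitely many integer vectors, and $q_1,q_2,h$ are affine. Let $\xi=\bar\xi+Az$ with $z_i=\phi^{-1}(u_i)$. Suppose that the first-stage set $X$ is nonempty and bounded, and that $F$ is finite for all $x\in X$ and all $\xi$.

Take for $X_0$ all points $x$ with this finiteness property in a box containing $X$. Then (A1) and (A2) hold. A solvable linear program with matrix $W_1$ has a solution given by one of finitely many linear maps of its right-hand side. Hence $|F|\le C(1+|z|^2)$, and (A3) follows from

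$$|\phi^{-1}(t)|^2\le 2\log\big(1/\min\{t,1-t\}\big).$$

The matrices $V$ and $W_2$ may also depend affinely on $\xi$.

**Example** (several stages). Linear or polynomial constraints with bounded integer variables satisfy (A1) if their coefficients are definable functions of the observations made so far. This covers ARMA processes with normal innovations $z_i$, and their exponentials. Condition (A3) holds whenever $|F|\le C\exp(C\sum_i|z_i|)$ on feasible histories.

## Clipped scenario trees

Let $t_r\in(0,1)$ and $\pi_r>0$, $r=1,\dots,p$, be the Gauss–Legendre nodes and weights on $[0,1]$. For a bounded interval $J$, let $t_{J,r}$ be the affine images of the nodes in $J$, and put

$$G_Jh=|J|\sum_{r=1}^p\pi_r\,h(t_{J,r}).$$

Let $\mathcal D_\ell$ be the set of dyadic subintervals of $[0,1]$ of length $2^{-j}$, $0\le j\le \ell$. We call $j=j(J)$ the level of $J$, and write $J',J''$ for its halves.

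Given $\tau>0$ and numbers $z_J$, $J\in\mathcal D_\ell$, set $R_J=z_J$ on level $\ell$. On the coarser levels set

$$S_J=R_{J'}+R_{J''},\qquad R_J=\operatorname{med}\{S_J-\tau,\;z_J,\;S_J+\tau\}, \tag{2}$$

where med is the middle one of three numbers. The *clipped sum* is $R_{\ell,\tau}(z)=R_{[0,1]}$. It is continuous and nondecreasing in every $z_J$, and it equals $c$ if $z_J=c|J|$ for all $J$. Consequently,

$$|z_J|\le T|J|\ \text{ for all }J\quad\Longrightarrow\quad|R_J|\le T|J|\ \text{ for all }J. \tag{3}$$

**Lemma 1.** *Let numbers $I_J$ satisfy $I_J=I_{J'}+I_{J''}$. Let $\mathcal B$ be a set of dyadic intervals of level less than $\ell$ that contains all ancestors of its members. If $|z_J-I_J|\le\tau/3$ for all $J\in\mathcal D_\ell\setminus\mathcal B$, then*
$$|R_{\ell,\tau}(z)-I_{[0,1]}|\le2(|\mathcal B|+1)\tau .$$

*Proof.* If $J\notin\mathcal B$, no descendant of $J$ is in $\mathcal B$. For such $J$ of level less than $\ell$ we have $|z_J-z_{J'}-z_{J''}|\le\tau$. Induction from the finest level therefore gives $R_J=z_J$ for all $J\notin\mathcal B$.

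For $J\in\mathcal B$ we have $|R_J-S_J|\le\tau$. Hence $R_{[0,1]}$ differs by at most $|\mathcal B|\tau$ from the sum of the $z_J$ over the maximal intervals outside $\mathcal B$. There are $|\mathcal B|+1$ such intervals, and they partition $[0,1]$. ∎

**The tree.** Fix $\delta\in(0,1)$ and put

$$\kappa=\frac{\delta}{4d},\qquad p=\lfloor1/\kappa\rfloor+1,\qquad \beta_i=2(d-i)\kappa,\qquad \tau_{i,\ell}=2^{-\ell(1-\beta_i-\kappa)} .$$

Every node carries an integer budget, and the root has budget $L\ge0$. A node of depth $i-1<d$ with budget $\ell$ has one child for each $J\in\mathcal D_\ell$ and each $r\le p$. This child observes $u_i=t_{J,r}$ and has budget $\ell-j(J)$. The number of leaves is

$$n=p^d\sum_{j_1+\dots+j_d\le L}2^{j_1+\dots+j_d}\le 2p^d(L+1)^{d-1}2^L. \tag{4}$$

We replace (1) by $Q_d^\ell=F$ and

$$\begin{aligned}\Phi_i^\ell(w,t)&=\inf\{Q_i^\ell(w,t,x):x\in X_i(w,t)\},\\ Q_{i-1}^\ell(w)&=R_{\ell,\tau_{i,\ell}}\Big(\big(G_J\Phi_i^{\ell-j(J)}(w,\cdot)\big)_{J\in\mathcal D_\ell}\Big).\end{aligned} \tag{5}$$

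The approximating program is $\inf\{Q_0^L(x_0):x_0\in X_0\}$. Its nodes, weights and thresholds depend only on $d$, $\delta$ and $L$.

Long intervals thus receive accurate approximations of the later stages, while short intervals receive crude ones. Lemma 1 shows that (2) acts like a quadrature on a mesh adapted to the singularities, although it never locates them.

**Proposition 2.** *Assume (A1)–(A3). The approximating program is equivalent to a single minimization over one feasible decision per node of the tree. If the model is mixed-integer linear for each fixed $u$, this minimization is a mixed-integer linear program with at most $dn$ additional binary variables.*

*Proof.* Assign feasible decisions to all nodes, evaluate $F$ at the leaves, and aggregate by (5) without the infima. Given the history of a node, the decisions in the subtrees of its children can be chosen independently. The aggregation is continuous and nondecreasing, so the infima over these decisions can be moved inside it. Induction over the depth gives (5).

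Since $\operatorname{med}\{S-\tau,z,S+\tau\}=\min\{\max\{S-\tau,z\},S+\tau\}$, each median can be modelled by

$$R\ge S-\tau+2\tau y,\qquad R\ge z-M_0y,\qquad y\in\{0,1\}.$$

The least feasible $R$ is never below the median, and it equals the median if $M_0\ge z-S$. By (3) it suffices to take for $M_0$ twice the maximum of $\omega$ over the leaves. Each node has fewer medians than children, and there are at most $dn$ nodes besides the root. ∎

## Structure of the recourse functions

We use the following standard facts (van den Dries 98, Chapters 1, 3 and 7).

- Definability is preserved by first-order definitions, in particular by infima and derivatives. Definable sets are Borel.
- Outside a finite set, a definable function of one variable is $C^p$ and is locally either constant or strictly monotone.
- In a definable family of subsets of $\mathbb R$, the number of boundary points is bounded.

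A *definable family* consists of the sections of one definable set or function as some of its variables range over all real values.

In the statements below, a number $M$ of objects is taken from a given definable family. We call an object **uniform** if it belongs to a definable family depending only on the given family and on the fixed exponents and orders. This family must not depend on $M$, on the members chosen or on the accuracy $\varepsilon$. Constants $C$ are subject to the same rule.

An object defined by one of finitely many fixed formulas from a bounded number of uniform objects and real numbers is again uniform. A sum of $M$ uniform functions is in general not uniform, and this is the main difficulty. Partially defined functions are extended by zero. In this section the order $p$ is arbitrary and need not be that of the tree.

For definable $h:\mathbb R\to[-1,1]$, let $Z(h)$ be the set of points having no neighbourhood on which $h$ is $C^p$ and $h^{(p)}$ is constant or strictly monotone. This set is finite. If $g(x,t)$ is uniform, the points of $Z(g(x,\cdot))$ can be listed by a bounded number of uniform functions of $x$. Let $\Pi_Jh$ be the polynomial of degree less than $p$ that interpolates $h$ at the points $t_{J,r}$.

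**Lemma 3.** *If $0<|J|\le\eta\operatorname{dist}(J,Z(h))$, then*
$$\sup_J|h-\Pi_Jh|\le(2e\eta)^p,\qquad\Big|G_Jh-\int_Jh\Big|\le(2e\eta)^p|J| .$$

*Proof.* Let $0<\rho<\operatorname{dist}(t,Z(h))$. Then $h^{(p)}$ is monotone on $[t-\rho,t+\rho]$, so $|h^{(p)}|\ge|h^{(p)}(t)|$ on one half of this interval. On that half, the $p$th difference of $h$ with step $\rho/p$ equals $(\rho/p)^ph^{(p)}(\zeta)$ for some $\zeta$. Its modulus is at most $2^p$. Thus $|h^{(p)}(t)|\le(2p/\rho)^p$.

The interpolation error is at most $|J|^p\sup_J|h^{(p)}|/p!\le(2p\eta)^p/p!\le(2e\eta)^p$. Finally, $G_Jh=\int_J\Pi_Jh$. ∎

For $\sigma\in(0,1)$ put $\eta=\sigma^{1/p}/(2e)$ and

$$\Gamma_\sigma=\{0\}\cup\{\pm\sigma(1+\eta)^j:0\le j\le j_0\},$$

where $j_0$ is minimal with $\sigma(1+\eta)^{j_0}\ge2$. Then $|\Gamma_\sigma|\le C\sigma^{-2/p}$. This graded mesh has the following property.

$(*)$ *Let $Z\subset[-1,1]$ be finite and nonempty, and let the open interval $J\subset[-1,1]$ contain no point of $Z+\Gamma_\sigma$. Then either $J\subset(z-\sigma,z)$ or $J\subset(z,z+\sigma)$ for some $z\in Z$, or $|J|\le\eta\operatorname{dist}(J,Z)$.*

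Indeed, if $z\in Z$ is nearest to $J$, then $J-z$ lies between two consecutive points of $\Gamma_\sigma$.

Write the points of $\mathbb R^k$ as $(x,t)$ with $t\in\mathbb R$. A *cell* is a graph $\{(x,\theta(x)):x\in B\}$ or a band $\{(x,t):x\in B,\ \theta(x)<t<\theta'(x)\}$. In a band $\theta<\theta'$, and one of the two ends may be infinite. No continuity is required. The next lemma is a weak form of a known decomposition (Basu 10).

**Lemma 4.** *Given $M\ge1$ uniform subsets of $\mathbb R^k$, there is a partition of $\mathbb R^k$ into at most $CM^{a_k}$ uniform cells, where $a_k=2^k-1$, such that each cell is contained in or disjoint from each given set.*

*Proof.* The case $k=0$ is trivial. For $k\ge1$, list the boundary points of the fibres $S_x$ of the given sets $S$ by $O(M)$ uniform functions $\theta(x)$, including the zero function. Apply the induction hypothesis to the $O(M^2)$ sets of points $x$ described by one of the following conditions:

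- $\theta(x)<\theta'(x)$;
- $\theta(x)\in S_x$;
- $S_x$ contains all points slightly to the right of $\theta(x)$;
- $S_x$ contains all points slightly to the left of $\theta(x)$.

Over each resulting base the functions have a fixed order. Their graphs and the bands between consecutive ones are the required cells. The count follows from $a_k=2a_{k-1}+1$. ∎

**Proposition 5.** *For each $k$ there is a number $b_k$, depending only on $k$, with the following property. Let $\delta\in(0,1]$, $\varepsilon\in(0,1)$, and let $g_1,\dots,g_M:\mathbb R^k\to[-1,1]$ be uniform. Then $\mathbb R^k$ has a partition into at most $C(M\varepsilon^{-\delta})^{b_k}$ uniform sets, on each of which $\sum_lg_l$ differs by at most $\varepsilon$ from a uniform function.*

*Proof.* For $k=0$ the sum is a real number, and constants are uniform. Let $k\ge1$ and assume the result for $k-1$. Call a number *moderate* if it is at most $C(M\varepsilon^{-\delta})^b$ with $b$ depending only on $k$.

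Choose $p\ge2/\delta$. Let $\Lambda$ be the Lebesgue constant of the nodes $t_r$ on $[0,1]$, and put
$$\sigma=\frac{\varepsilon}{(1+2\Lambda)M}.$$
Then $\sigma^{-\delta}$ and $|\Gamma_\sigma|$ are moderate.

*Step 1: A common Lipschitz coordinate.* Let $E_l$ be the set of $(x,t)$ such that $g_l(x,\cdot)$ is $C^1$ near $t$. Apply Lemma 4 to the sets

$$E_l,\qquad E_l\cap\{\partial_tg_l=0\},\qquad E_l\cap E_m\cap\{|\partial_tg_l|\le|\partial_tg_m|\}.$$

This gives a moderate number of cells. Every band lies in all $E_l$, because the complement of $E_l$ has finite fibres.

On a graph, or on a band where all $\partial_tg_l$ vanish, we have $g_l(x,t)=g_l(x,\theta(x))$ for a uniform section $\theta$ of the cell. The induction hypothesis settles these cells.

On any other band $E$ there is an index $m$ such that $\partial_tg_m\ne0$ and $|\partial_tg_l|\le|\partial_tg_m|$ throughout $E$, for all $l$. The map
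$$\psi(x,t)=(x,g_m(x,t))$$
is a uniform bijection of $E$ onto a band $E'$ with fibres in $[-1,1]$. The functions $h_l=g_l\circ\psi^{-1}$ are uniform. On each fibre of $E'$ they are 1-Lipschitz in the last variable $s$. It suffices to treat $\sum_lh_l$ on $E'$ and to pull the result back by $\psi$.

*Step 2: Interpolation.* Let $Z_x\subset[-1,1]$ consist of $0$ and the points of all $Z(h_l(x,\cdot))$. The points of $Z_x+\Gamma_\sigma$ are listed by a moderate number of uniform functions of $x$. Apply Lemma 4 to their graphs and to $E'$. The resulting graphs in $E'$ are again settled by induction.

Consider a resulting band in $E'$, with fibres $J(x)$. These contain no point of $Z_x+\Gamma_\sigma$. By $(*)$, for each $x$ either $|J(x)|\le\sigma$ or Lemma 3 applies to all $h_l(x,\cdot)$. Using the Lipschitz property in the first case, we find in both cases that interpolation on $J(x)$ has error at most $(1+\Lambda)\sigma$. Therefore

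$$\Big|\sum_{l}h_l(x,s)-\sum_{r=1}^p\lambda_r(x,s)H_r(x)\Big|\le(1+\Lambda)M\sigma,\qquad H_r(x)=\sum_lh_l\big(x,t_{J(x),r}\big).$$

Here the $\lambda_r(x,\cdot)$ are the Lagrange basis polynomials on $J(x)$. They are uniform and satisfy $\sum_r|\lambda_r|\le\Lambda$ on the band.

*Step 3: Induction.* Each $H_r$ is a sum of $M$ uniform functions of $k-1$ variables with values in $[-1,1]$. Apply the induction hypothesis to each $H_r$ with accuracy $\sigma$. Then apply Lemma 4 to all members of these $p$ partitions together. The common refinement has a moderate number of members, since $p$ enters only the constant $C$.

Over each member, replace every $H_r$ by its uniform approximation. The resulting function of $(x,s)$ is uniform, and the total error is at most $(1+\Lambda)M\sigma+\Lambda\sigma\le\varepsilon$. The total number of pieces is bounded by a product of three moderate numbers. ∎

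**Definition.** A bounded function $g:\mathbb R^k\to\mathbb R$ is *almost definable* if for every $\delta>0$ there are a constant $C$ and a definable family of functions with values in $[-1,1]$ such that the following holds. For each $\varepsilon\in(0,1)$, some sum of at most $C\varepsilon^{-\delta}$ members of the family is within $\varepsilon$ of $g$ in the supremum norm.

Bounded definable functions are almost definable. Almost definable functions are Borel, being limits of definable ones.

**Theorem 6.** *Let $g:\mathbb R^k\times\mathbb R^m\to\mathbb R$ be almost definable.*

*(a) If $Y\subset\mathbb R^k\times\mathbb R^m$ is definable and all its fibres $Y_x$ are nonempty, then $x\mapsto\inf_{y\in Y_x}g(x,y)$ is almost definable.*

*(b) If $m=1$, then $x\mapsto\int_0^1g(x,t)\,dt$ is almost definable.*

*Proof.* Fix $\delta\in(0,1]$. Approximate $g$ within $\varepsilon$ by a sum of $M\le C\varepsilon^{-\delta}$ uniform functions $g_l$ with values in $[-1,1]$. In both parts we obtain an approximation with error $O(\varepsilon)$ and at most $C\varepsilon^{-c\delta}$ terms, where $c$ depends only on $k$ and $m$. This suffices, since $\delta$ is arbitrary.

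(a) Proposition 5 gives a partition into $N\le C\varepsilon^{-2b_{k+m}\delta}$ uniform sets $E_i$, and uniform functions $f_i$ with $|g-f_i|\le2\varepsilon$ on $E_i$. Let $\bar g\ge1$ be an integer bound for $|g|$. After truncation we may assume $|f_i|\le\bar g$. Put

$$\mu_i(x)=\inf\{f_i(x,y):y\in Y_x,\ (x,y)\in E_i\},$$

with $\mu_i(x)=\bar g$ if the set is empty. The $\mu_i$ are uniform, and $\min_i\mu_i$ is within $2\varepsilon$ of the required infimum.

Apply Lemma 4 to the sets $\{\mu_i\le\mu_j\}$. We obtain at most $CN^{2a_k}$ cells $E$, on each of which the minimum equals a single function $\mu_{i(E)}$. Hence $\min_i\mu_i$ is the sum over these cells of $\bar g$ copies of $\mathbf 1_E\,\mu_{i(E)}/\bar g$.

(b) Take $p\ge2/\delta$ and $\sigma=\varepsilon/M$. For each $l$, the points of $Z(g_l(x,\cdot))$ cut $[0,1]$ into a bounded number of intervals, possibly degenerate, whose endpoints are uniform functions of $x$. Subdivide each of them by the affine image of the mesh $(\{0,1\}+\Gamma_\sigma)\cap[0,1]$. Apply $G_J$ on every resulting interval $J$.

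By $(*)$ and Lemma 3, the error on $J$ is at most $\sigma|J|$, except on intervals of total length at most $2\sigma$. On those it is at most $2|J|$. So $\int_0^1g_l(x,t)\,dt$ is approximated within $5\sigma$.

Each $G_Jg_l(x,\cdot)$ is a uniform function of $x$ with values in $[-1,1]$. Summing over $l$ gives total error at most $6\varepsilon$, with at most $CM\sigma^{-\delta}\le C\varepsilon^{-3\delta}$ terms. ∎

**Corollary 7.** *Let $g:\mathbb R^k\times\mathbb R\to\mathbb R$ be almost definable, $\kappa>0$ and $p>1/\kappa$. There is a constant $C$ such that for all $x$ and $\ell\ge0$ there is a set $\mathcal B$ of at most $C2^{\kappa\ell}$ dyadic intervals of level less than $\ell$, containing all ancestors of its members, with*

$$\Big|G_Jg(x,\cdot)-\int_Jg(x,t)\,dt\Big|\le C2^{-\ell}\qquad(J\in\mathcal D_\ell\setminus\mathcal B).$$

*Proof.* Choose $\delta'>0$ with $2\delta'+1/p<\kappa$, and put $\varepsilon=2^{-\ell-1}$. Approximate $g$ within $\varepsilon$ by a sum of $M\le C\varepsilon^{-\delta'}$ uniform functions $g_l$ with values in $[-1,1]$. The set $Z=\bigcup_lZ(g_l(x,\cdot))$ has at most $CM$ points.

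Put $\eta=(\varepsilon/M)^{1/p}/(2e)$. Let $\mathcal B$ consist of the intervals of level less than $\ell$ with $|J|>\eta\operatorname{dist}(J,Z)$. This condition passes to ancestors. On each level it holds for at most $|Z|(2/\eta+2)$ intervals. Hence

$$|\mathcal B|\le C\ell\,\varepsilon^{-2\delta'-1/p}\le C2^{\kappa\ell}.$$

For $J\notin\mathcal B$ of level less than $\ell$, Lemma 3 bounds the error by $3\varepsilon|J|$. On level $\ell$ the error is at most $2\|g\|_\infty2^{-\ell}$. ∎

## Convergence and error analysis

We return to the parameters $\delta,\kappa,p,\beta_i,\tau_{i,\ell}$ of the tree.

**Theorem 8.** *Assume (A1)–(A3) and let $\delta\in(0,1)$. There is a constant $C$, depending on the model, on $d$ and on $\delta$, such that for all $L\ge0$*

$$\sup_{x_0\in X_0}\big|Q_0^L(x_0)-Q_0(x_0)\big|\le C\,n^{-1+\delta}.$$

*Consequently, for every nonempty $X\subset X_0$,*

$$\Big|\inf_XQ_0^L-\inf_XQ_0\Big|\le C\,n^{-1+\delta},$$

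*and every $\varepsilon$-minimizer of $Q_0^L$ on $X$ is an $(\varepsilon+2Cn^{-1+\delta})$-minimizer of $Q_0$ on $X$. One constant $C$ serves for all members of a definable family of models satisfying (A2), and (A3) with common constants $C_\gamma$.*

*Proof. Step 1: Truncation.* For $T\ge1$ put $F_T=\operatorname{med}\{-T,F,T\}$. An additional index $T$ marks the functions obtained from $F_T$ by (1) and (5).

The function $(T,w_d)\mapsto F_T(w_d)/T$ is bounded and definable. Infima and integrals are positively homogeneous. Repeated use of Theorem 6 therefore shows that each $\Phi_{i,T}/T$ is almost definable, jointly in $T$ and its other arguments. In particular, all integrals in the truncated recursion exist.

Backward induction now gives, for feasible $w_i$,

$$|Q_i(w_i)-Q_{i,T}(w_i)|\le\int(\omega(u)-T)_+\,du_{i+1}\cdots du_d . \tag{6}$$

The right-hand side does not depend on the decisions and tends to zero as $T\to\infty$. At each step of this induction, $\Phi_i(w,\cdot)$ is thus a pointwise limit of Borel functions with an integrable majorant. So (1) is well defined.

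*Step 2: Backward induction for the error.* Put $q_d=1$ and $q_{i-1}=1+q_i/\kappa$. We claim that for all $\ell\ge0$ and $T\ge1$

$$\sup_{w}\big|Q_{i,T}^\ell(w)-Q_{i,T}(w)\big|\le C\,T^{q_i}\,2^{-\ell(1-\beta_i)}, \tag{7}$$

with $C$ independent of $\ell$ and $T$. For $i=d$ the left-hand side vanishes.

Assume (7) for some $i\ge1$. Taking infima gives the same bound for $\Phi_{i,T}^\ell-\Phi_{i,T}$. Fix $w$ and $\ell$. For $J\in\mathcal D_\ell$ of level $j$ put

$$z_J=G_J\Phi_{i,T}^{\ell-j}(w,\cdot),\qquad I_J=\int_J\Phi_{i,T}(w,t)\,dt .$$

The weights of $G_J$ are positive and sum to $2^{-j}$. Hence

$$|z_J-G_J\Phi_{i,T}(w,\cdot)|\le C\,T^{q_i}\,2^{-j}\,2^{-(\ell-j)(1-\beta_i)}\le C\,T^{q_i}\,2^{-\ell(1-\beta_i)} .$$

Thus the short length of $J$ compensates for the small budget of its subtrees.

Apply Corollary 7 to $\Phi_{i,T}/T$. It gives a set $\mathcal B$ with $|\mathcal B|\le C2^{\kappa\ell}$ such that, for $J\in\mathcal D_\ell\setminus\mathcal B$,

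$$|z_J-I_J|\le C_1T^{q_i}2^{-\ell(1-\beta_i)}=C_1T^{q_i}2^{-\kappa\ell}\,\tau_{i,\ell}.$$

The constants do not depend on $w$, $\ell$ or $T$.

If $2^{\kappa\ell}\ge3C_1T^{q_i}$, Lemma 1 applies and yields

$$|Q_{i-1,T}^\ell(w)-Q_{i-1,T}(w)|\le C2^{\kappa\ell}\tau_{i,\ell}=C2^{-\ell(1-\beta_{i-1})}.$$

Otherwise $2^\ell<(3C_1T^{q_i})^{1/\kappa}$. Both functions are bounded by $T$, in view of (3), so their difference is at most

$$2T\le2T\,(3C_1T^{q_i})^{1/\kappa}\,2^{-\ell}\le C\,T^{q_{i-1}}2^{-\ell}.$$

This proves (7) for $i-1$.

*Step 3: Choice of $T$.* Let $c=\min_r\min\{t_r,1-t_r\}>0$. On a scenario with levels $j_1,\dots,j_d$ we have $\min\{u_i,1-u_i\}\ge c2^{-j_i}$ and $\sum_ij_i\le L$. Put

$$\gamma=\frac{\delta}{4q_0},\qquad T=\max\{1,C_\gamma c^{-d\gamma}\}\,2^{\gamma L}.$$

By (A3), $|F|\le T$ at all leaves for all feasible decisions. Hence $Q_{0,T}^L=Q_0^L$. By (6),

$$|Q_0-Q_{0,T}|\le T^{-1/\gamma}\int\omega^{1+1/\gamma}\,du\le C2^{-L}.$$

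Since $\beta_0=\delta/2$ and $T^{q_0}\le C2^{\delta L/4}$, estimate (7) gives

$$\sup_{X_0}|Q_0^L-Q_0|\le C2^{-L(1-3\delta/4)}.$$

By (4) this is at most $Cn^{-1+\delta}$.

The assertions on optimal values and minimizers follow from the uniform bound. For a definable family of models, append the parameter of the family to $x_0$. ∎

If there are no decisions, Theorem 8 is a result on quadrature. A fixed monotone rule integrates every bounded definable function on $(0,1)^d$ with error $O(n^{-1+\delta})$, uniformly over each definable family. Indicator functions of semialgebraic sets of bounded description complexity form such a family.

## Lower bounds

The following bounds show that the exponent is sharp and that the nonlinear aggregation is needed. The arguments are of a standard kind. Part (c) is the half-space discrepancy bound that goes back to Beck 83 and Alexander 90. All scenarios are taken in $[0,1]^d$.

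**Proposition 9.**

*(a) Suppose a method uses the costs and feasible sets only along $n$ scenarios, chosen deterministically or randomly but independently of the model. Then its mean absolute error is at least $1/(8n)$ for some member of the definable family $F=\mathbf 1_{(a,b)}(u_1)$, $0\le a\le b\le1$.*

*(b) There is a mixed-integer linear model with $d$ random stages, satisfying (A1)–(A3), for which every scenario tree with $n$ leaves and ordinary transition probabilities has an optimal value error of at least $d\,n^{-1/d}$.*

*(c) There is a two-stage model with one binary recourse variable, satisfying (A1)–(A3), for which every probability measure with $n$ atoms gives an optimal value error of at least $c_d\,n^{-1/2-1/(2d)}$, where $c_d>0$.*

*Proof.* (a) Divide $(0,1)$ into $2n$ equal open intervals. At least one of them is missed by the first coordinates of all scenarios with probability at least $\frac12$. On this event the method cannot distinguish its indicator from $F=0$. The two optimal values differ by $1/(2n)$, so the two mean errors add up to at least $1/(4n)$.

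(b) Take decisions $s_0,\dots,s_{d-1}\in[0,1]$ and $y_1,\dots,y_d\in\{0,1\}$, with

$$|s_{i-1}-u_i|\le1-y_i,\qquad F=-\sum_{i=1}^dy_i .$$

Here $s_{i-1}$ is chosen before $u_i$ is observed, and $y_i$ afterwards. Almost surely $y_i=0$, so the optimal value is $0$.

On a tree, choose $s_{i-1}$ as the value of a most probable child. Let $\rho_1,\dots,\rho_d$ be the transition probabilities along a random path, and let $P_1,\dots,P_n$ be the leaf probabilities. The expected gain is at least

$$\mathbb E\sum_i\rho_i\ \ge\ d\,\mathbb E\prod_i\rho_i^{1/d}\ =\ d\sum_{\nu=1}^nP_\nu^{1+1/d}\ \ge\ d\,n^{-1/d},$$

by the inequality of arithmetic and geometric means and by Jensen's inequality.

(c) Let $P$ be the uniform distribution and $H_{\theta,t}=\{u:\langle\theta,u\rangle\le t\}$. The first stage chooses $(\theta,t,s)$ with $|\theta|=1$, $|t|\le\sqrt d$ and $s=P(H_{\theta,t})$. This set is compact and semialgebraic. The second stage chooses $y\in\{0,1\}$ subject to

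$$\langle\theta,u\rangle\le t+2\sqrt d\,(1-y),$$

and the cost is $s-y$. The true objective vanishes identically.

For a probability measure $P_n$ with $n$ atoms put $\mu=P_n-P$. The approximate optimal value is $-\sup\mu(H_{\theta,t})$. Passing to opposite half-spaces shows that this equals $-\sup|\mu(H_{\theta,t})|$.

Apply Plancherel's theorem in $t$, and use $|\zeta|^{-d-1}\ge cK^{-d-1}e^{-|\zeta|^2/(4K^2)}$ for $K>0$. With positive constants depending only on $d$,

$$\begin{aligned}\int_{|\theta|=1}\int_{\mathbb R}\mu(H_{\theta,t})^2\,dt\,d\theta&=c\int_{\mathbb R^d}|\hat\mu(\zeta)|^2|\zeta|^{-d-1}d\zeta\\&\ge\frac{c'}K\iint e^{-K^2|u-u'|^2}d\mu(u)\,d\mu(u')\ \ge\ \frac{c'}K\Big(\frac1n-\frac{2\pi^{d/2}}{K^d}\Big).\end{aligned}$$

Take $K^d=4\pi^{d/2}n$. The right-hand side is then a positive multiple of $n^{-1-1/d}$. Since $\mu(H_{\theta,t})=0$ for $|t|>\sqrt d$, the assertion follows. ∎

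Parts (b) and (c) hold for every realization of a Monte Carlo or RQMC method, and also for scenarios tailored to the model. Theorem 8 applies to both models.

A convex aggregation cannot replace (2) in Theorem 8 when $d\ge2$. Let $\mathcal R$ be a convex nondecreasing function of $n$ scenario values that reproduces constants. Any subgradient of $\mathcal R$ at zero is a probability vector $P_n$, and $P_n(H)\le\mathcal R(\mathbf 1_H)$ for every half-space $H$. By the proof of (c), the uniform error of $\mathcal R$ on half-spaces is at least $c_dn^{-1/2-1/(2d)}$.

## Conclusions

- Under (A1)–(A3), hidden jumps and kinks do not prevent nearly first-order convergence with model-independent scenarios. The exponent depends neither on the dimension nor on the number of stages.

- Linear aggregation of the scenario costs is what limits the classical methods on this class. Clipping removes the limitation, at the cost of at most $dn$ additional binary variables.

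- The result is asymptotic for a fixed model. The tree has at least $p^d$ leaves, and the constant in Theorem 8 is not explicit and may be very large. No claim is made about running times or about practical sample sizes in high dimension, where RQMC methods exploit low effective dimension.

## References

R. Alexander: Geometric methods in the study of irregularities of distribution, *Combinatorica* 10 (1990), 115–136.

S. Basu: Combinatorial complexity in o-minimal geometry, *Proceedings of the London Mathematical Society* 100 (2010), 405–428.

J. Beck: On a problem of K. F. Roth concerning irregularities of point distribution, *Inventiones Mathematicae* 74 (1983), 477–487.

G. Binyamini and D. Novikov: Complex cellular structures, *Annals of Mathematics* 190 (2019), 145–248.

T. Buggenhout, M. Stout and L. Vandebrouck: Approximating parametric suprema for constructible and power-constructible functions, arXiv:2602.23126 (2026).

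M. Chen, S. Mehrotra and D. Papp: Scenario generation for stochastic optimization problems via the sparse grid method, *Computational Optimization and Applications* 62 (2015), 669–692.

R. Cluckers and D. J. Miller: Stability under integration of sums of products of real globally subanalytic functions and their logarithms, *Duke Mathematical Journal* 156 (2011), 311–348.

D. L. Donoho and I. M. Johnstone: Ideal spatial adaptation by wavelet shrinkage, *Biometrika* 81 (1994), 425–455.

L. van den Dries: *Tame Topology and O-minimal Structures*, Cambridge University Press, Cambridge 1998.

T. Goda and P. L'Ecuyer: Construction-free median quasi-Monte Carlo rules for function spaces with unspecified smoothness and general weights, *SIAM Journal on Scientific Computing* 44 (2022), A2765–A2788.

A. Griewank, F. Y. Kuo, H. Leövey and I. H. Sloan: High dimensional integration of kinks and jumps – smoothing by preintegration, *Journal of Computational and Applied Mathematics* 344 (2018), 259–274.

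M. Gromov: Entropy, homology and semialgebraic geometry, *Astérisque* 145–146 (1987), 225–240.

Z. He and X. Wang: On the convergence rate of randomized Quasi-Monte Carlo for discontinuous functions, *SIAM Journal on Numerical Analysis* 53 (2015), 2488–2503.

M. Karpinski and A. Macintyre: Approximating the volume of general Pfaffian bodies, in: *Structures in Logic and Computer Science*, Lecture Notes in Computer Science, Vol. 1261, Springer, Berlin 1997, 162–173.

H. Leövey and W. Römisch: Convergence of randomized Quasi-Monte Carlo methods for mixed-integer two-stage stochastic programs, talk at *New Directions in Stochastic Optimization*, Oberwolfach 2018.

H. Leövey and W. Römisch: Quasi-Monte Carlo methods for two-stage stochastic mixed-integer programs, *Mathematical Programming* 190 (2021), 361–392.

O. V. Lepskii: On a problem of adaptive estimation in Gaussian white noise, *Theory of Probability and its Applications* 35 (1990), 454–466.

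G. Ch. Pflug and A. Pichler: Approximation of multistage stochastic processes, arXiv:2611.35763 (2026).

J. Pila and A. J. Wilkie: The rational points of a definable set, *Duke Mathematical Journal* 133 (2006), 591–616.

B. Şen, Y. Hu and D. Kuhn: Multistage conditional compositional optimization, arXiv:2604.14075 (2026).

A. Shapiro: On complexity of multistage stochastic programs, *Operations Research Letters* 34 (2006), 1–8.

S. A. Smolyak: Quadrature and interpolation formulas for tensor products of certain classes of functions, *Soviet Mathematics Doklady* 4 (1963), 240–243.

Y. Syed and G. Wang: Optimal randomized multilevel Monte Carlo for repeatedly nested expectations, *Proceedings of the 40th International Conference on Machine Learning* (2023).

A. J. Wilkie: A theorem of the complement and some new o-minimal structures, *Selecta Mathematica* 5 (1999), 397–421.

Y. Yomdin: Volume growth and entropy, *Israel Journal of Mathematics* 57 (1987), 285–300.
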